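# Convergence of Interacting Particle Langevin Dynamics via a Single Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Marks, Wang and Akyildiz for training latent energy-based models with interacting particles. The existing proof combines two separate theories: the discretisation of Langevin diffusions and Prékopa's theorem on log-concave marginals. We replace both by one estimate, which is Taylor's formula for Newton's equation started in equilibrium. At the step size of the algorithm, the estimate bounds the discretisation error. As the step size tends to zero, it shows that the marginal likelihood is strongly log-concave. The argument covers exact and inexact gradients under the original assumptions and step sizes, and lowers the discretisation constant from $1.65$ to $\sqrt2/3<0.48$.

## 1 INTRODUCTION

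A latent energy-based model passes a sample from a learned Gibbs prior through a decoder (Pang et al., 2020). Its likelihood is an integral over the latent variable, so training requires posterior samples. Particle methods (Kuntz et al., 2023; Akyildiz et al., 2025) supply these by moving the samples together with the parameters. Marks et al. (2025) designed such a method for this model, the Energy-Based Interacting Particle Langevin Algorithm (EBIPLA). Their main theorem bounds its distance from the maximum marginal likelihood estimator.

Their proof identifies EBIPLA with an unadjusted Langevin algorithm (ULA) for a measure $\pi$ on an extended space, and then calls on three results. The iterates approach $\pi$ by a theorem of Dalalyan and Karagulyan (2019), which rests on the Langevin diffusion, its invariant law and moment bounds for its drift and increments. The parameter marginal of $\pi$ is strongly log-concave by the theorem of Prékopa (1973). It is therefore concentrated, by a lemma of Altschuler and Chewi (2024).

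We keep the identification and invoke none of these three results. The observation behind our proof is that both halves of the theorem follow from the same fact: *a Langevin step of size $h$ preserves its target exactly after a correction of size $h^{3/2}$.*

**Contributions.**

- Lemma 1 proves this fact in a few lines from an ordinary differential equation. It holds for every $h>0$ and needs no diffusion process.
- We apply the lemma twice to obtain the exact-gradient theorem with a smaller constant (Theorem 1). One application replaces the diffusion analysis and the other replaces Prékopa's theorem.
- The same coupling gives the inexact-gradient theorem, also with a smaller constant (Theorem 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=\mathbb E[\|X\|^2]^{1/2}$. The distance $W_2(\nu,\nu')$ is the infimum of $\|X-X'\|_{L^2}$ over all pairs with $X\sim\nu$ and $X'\sim\nu'$. For laws on $\mathbb R^d$ with finite second moments the infimum is attained, by compactness (Villani, 2009, Theorem 4.1). A minimising pair is called an optimal coupling.

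## 2 BACKGROUND

### 2.1 Maximum marginal likelihood estimation

Let $p_\theta(x,y)$ be a joint density with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and observation $y$, and put $\phi_y(\theta,x)=-\log p_\theta(x,y)$. In a latent energy-based model, $\theta=(\alpha,\beta)$ and $p_\theta(x,y)=p_\alpha(x)p_\beta(y\mid x)$ with $p_\alpha\propto e^{-U_\alpha}$. For data $y_1,\dots,y_M$, the aim is to maximise

$$
\ell_M(\theta)=\frac1M\sum_{m=1}^M\log p_\theta(y_m),\qquad p_\theta(y)=\int e^{-\phi_y(\theta,x)}\,\mathrm dx .
$$

### 2.2 Langevin steps via Newton's equation

For a potential $f$ and an inverse temperature $\lambda>0$, a ULA step sends $x$ to $x-h\nabla f(x)+\sqrt{2h/\lambda}\,\xi$, where $\xi$ is standard Gaussian. This is the second-order Taylor polynomial, evaluated at time $\sqrt{2h}$, of the solution of

$$
\ddot q_t=-\nabla f(q_t),\qquad q_0=x,\qquad \dot q_0=\xi/\sqrt\lambda . \tag{1}
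$$

The correspondence is familiar from Hamiltonian Monte Carlo (Neal, 2011). It helps here because the paths of (1) are differentiable and, in equilibrium, their velocity is exactly Gaussian at every time.

## 3 THE ALGORITHM

### 3.1 The particle system

EBIPLA attaches $N$ particles to each observation. With $\eta=MN$, its updates are

$$
\theta_{k+1}=\theta_k-\frac h\eta\sum_{m,n}\nabla_\theta\phi_{y_m}(\theta_k,X_k^{m,n})+\sqrt{\frac{2h}\eta}\,W_k, \tag{2}
$$

$$
X^{m,n}_{k+1}=X_k^{m,n}-h\nabla_x\phi_{y_m}(\theta_k,X_k^{m,n})+\sqrt{2h}\,W_k^{m,n}. \tag{3}
$$

The vectors $W_k$ and $W_k^{m,n}$ are standard Gaussian, and independent of each other and of the initial state.

The gradient $\nabla_\alpha\phi_y=\nabla_\alpha U_\alpha(x)-\mathbb E_{p_\alpha}[\nabla_\alpha U_\alpha]$ contains an intractable expectation. The *inexact* algorithm, whose iterates carry a tilde, replaces it by an average $g_k$ over short Langevin chains that are restarted at each iteration. Thus $g_k$ is a function of $\tilde\alpha_k$ and of fresh randomness $\omega_k$, independent of all other random inputs. The effect is to add $h\zeta_k$ to (2), where

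$$
\zeta_k=g_k-\mathbb E_{p_{\tilde\alpha_k}}[\nabla_\alpha U_{\tilde\alpha_k}].
$$

We pad $\zeta_k$ with zeros in all coordinates other than $\alpha$.

### 3.2 The rescaled system

We use the change of variables of Akyildiz et al. (2025) and Marks et al. (2025). Set

$$
v_k=\big(\theta_k,(X_k^{m,n}/\sqrt\eta)_{m,n}\big)\in\mathbb R^{d_\theta+\eta d_x},\qquad
F(\theta,z)=\frac1\eta\sum_{m,n}\phi_{y_m}(\theta,\sqrt\eta\,z^{m,n}).
$$

Stack the Gaussians of step $k$ into one vector $\xi_k$. Then (2)–(3) become

$$
v_{k+1}=T(v_k)+\sqrt{2h/\eta}\,\xi_k,\qquad T(v)=v-h\nabla F(v). \tag{4}
$$

This is ULA for the probability measure $\pi\propto e^{-\eta F}$. Integrating out each $z^{m,n}$ shows that the $\theta$-marginal of $\pi$ is

$$
\pi_\Theta(\theta)\propto\prod_{m=1}^Mp_\theta(y_m)^N=e^{\eta\ell_M(\theta)}. \tag{5}
$$

Let $\nu_0$ be the law of the rescaled initial state. We take it to have a finite second moment, since otherwise the constant $C_0$ below is infinite.

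## 4 NONASYMPTOTIC ANALYSIS

### 4.1 Assumptions

The hypotheses are those of Marks et al. (2025). The first two are required for every $y$ and all $v,v'\in\mathbb R^{d_\theta}\times\mathbb R^{d_x}$, with constants $0<\mu\le L$.

**A1** (Strong convexity). $\langle\nabla\phi_y(v)-\nabla\phi_y(v'),v-v'\rangle\ge\mu\|v-v'\|^2$.

**A2** (Smoothness). $\|\nabla\phi_y(v)-\nabla\phi_y(v')\|\le L\|v-v'\|$.

We write $\mathcal S$ for the class of $C^1$ functions, on any Euclidean space, that satisfy these two inequalities.

### 4.2 Convergence with exact gradient

**Theorem 1.** *Assume A1 and A2, and let $0<h\le 2/(\mu+L)$. Then $\ell_M$ has a unique maximiser $\theta_\star$, and the iterates (2)–(3) satisfy, for all $k\ge0$,*

$$
\|\theta_k-\theta_\star\|_{L^2}\le(1-\mu h)^kC_0+C_1h^{1/2}+\frac{C_2}{\sqrt{MN}},
$$

*where*

$$
C_0=W_2(\nu_0,\pi),\qquad C_1=\frac{\sqrt2}{3}\,\frac L\mu\sqrt{\frac{d_\theta+MNd_x}{MN}},\qquad C_2=\sqrt{\frac{d_\theta}\mu}.
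$$

*Proof.* See Appendix B.2. ∎

**Remark 1** (Constants). Theorem 1 of Marks et al. (2025) has the same $C_0$, $C_2$ and range of $h$, with $1.65$ in place of $\sqrt2/3$. It therefore follows from the statement above. ⋄

The proof uses the corrected Langevin step of Lemma 1 in two ways.

- *Convergence.* A chain of corrected steps started from $\pi$ keeps the law $\pi$. We drive it with the noise of the algorithm. The noise cancels in the difference of the two chains, the map $T$ contracts that difference, and the corrections add up to at most $C_1h^{1/2}$.
- *Concentration.* We couple the posteriors at two parameter values optimally and give each a corrected step with the same noise. The result is another coupling, so the distance cannot have decreased. To first order in the step size, this says that the latent coordinates contribute at most zero, on average, to the left side of A1. The parameter coordinates must then supply the whole lower bound, which is the strong concavity of $\ell_M$.

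### 4.3 Convergence with inexact gradient

Let $\mathcal F_k$ be the history of the inexact algorithm up to its $k$-th iterate, and put $\bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal F_k]$.

**A3** (Bias and variance). There are $\delta,\sigma>0$ such that $\|\bar\zeta_k\|_{L^2}\le\delta$ and $\|\zeta_k-\bar\zeta_k\|_{L^2}\le\sigma$ for all $k$.

The independence of later Gaussian inputs from $\zeta_0,\dots,\zeta_k$, which Marks et al. (2025) include in this assumption, holds by the construction in Section 3.1.

**Theorem 2.** *Assume A1–A3, and let $0<h\le2/(\mu+L)$. With the constants of Theorem 1, the inexact iterates satisfy, for all $k\ge0$,*

$$
\|\tilde\theta_k-\theta_\star\|_{L^2}\le(1-\mu h)^kC_0+\sqrt{C_1^2+\frac{\sigma^2}\mu}\;h^{1/2}+\frac{C_2}{\sqrt{MN}}+\frac\delta\mu .
$$

*Proof.* See Appendix B.3. ∎

**Remark 2** (Constants). Theorem 2 of Marks et al. (2025) differs only in the coefficient of $h^{1/2}$. Put $a=1.64\,(L/\mu)\sqrt{d_x+d_\theta/\eta}$ and $s=\sigma/\sqrt\mu$. Their coefficient is $\frac{1.65}{1.64}a+\frac{s^2}{a+s}$. Ours is smaller, since $C_1\le a$ and

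$$
\sqrt{a^2+s^2}=a+\frac{s^2}{a+\sqrt{a^2+s^2}}\le a+\frac{s^2}{a+s}. \qquad ⋄
$$

## 5 RELATED WORKS

**Interacting particle algorithms.** Kuntz et al. (2023) proposed moving parameters and particles jointly. Akyildiz et al. (2025) added noise to the parameters, and introduced the rescaling and the separation of concentration from convergence that we use. Marks et al. (2025) treated $M$ observations and biased gradients, obtaining the convexity and smoothness of the rescaled potential as in Oliva and Akyildiz (2024). Apart from the constants, Theorems 1 and 2 are due to Marks et al.

**Wasserstein bounds for ULA.** Comparing ULA with a stationary process driven by the same noise is the method of Durmus and Moulines (2019), Dalalyan (2017) and Dalalyan and Karagulyan (2019). Our two recursions have the form used in the last of these papers, where the stationary process is the Langevin diffusion. For $h\le1/L$, Dalalyan and Karagulyan (2026) give a short proof with better dependence on the conditioning, and Pedrotti and Whalley (2026) obtain a bias of order $h$. Their rates improve on ours in that range. Both papers work with the diffusion, and the second also uses the spectral calculus of its generator. To deduce Theorem 1 from either, one would still need the step sizes above $1/L$ and a separate proof of concentration.

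**Hamiltonian Monte Carlo.** That a Langevin step is one leapfrog step is classical (Neal, 2011). Comparison with the exact Hamiltonian flow is the usual way to bound the bias of unadjusted Hamiltonian Monte Carlo (Mangoubi and Smith, 2017; Bou-Rabee and Marsden, 2022; Durmus and Eberle, 2024). Lemma 1 is a one-step instance of that idea. With a single step, no error has to be propagated along a numerical trajectory, so the integration time is unrestricted.

**Log-concave marginals.** Inequality (7) below is the first-order form of the displacement convexity of entropy (McCann, 1997; Ambrosio et al., 2008, Chapter 10), which is a known route to Prékopa-type inequalities. We derive it from Lemma 1, without transport maps, Jacobians or entropy. We have not seen this derivation elsewhere, although it is related to the link between displacement convexity and contraction of the heat flow (von Renesse and Sturm, 2005). The second-moment bound (9) is standard once strong log-concavity is known (Durmus and Moulines, 2019, Proposition 1), and we include its short proof.

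## 6 CONCLUSION

The guarantees for EBIPLA follow from one Taylor remainder, the contraction of a gradient step and an integration by parts. The remainder controls both the error of the sampler and the shape of the marginal likelihood, which were previously handled by separate theories. Strong convexity is essential to both applications, and we make no claim about the non-convex models used in practice.

## References

Akyildiz, Ö. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2025). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM: Probability and Statistics*. arXiv:2303.13429.

Altschuler, J. M. and Chewi, S. (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*, 71(3).

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition.

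Bou-Rabee, N. and Marsden, M. (2022). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

Dalalyan, A. S. (2017). Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*, 678–689.

Dalalyan, A. S. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 129(12):5278–5311.

Dalalyan, A. S. and Karagulyan, A. (2026). Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413.

Durmus, A. and Eberle, A. (2024). Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Annals of Applied Probability*, 34(4):3435–3468.

Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 25(4A):2854–2882.

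Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Mangoubi, O. and Smith, A. (2017). Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114.

Marks, J., Wang, T. Y. J., and Akyildiz, O. D. (2025). Learning latent energy-based models via interacting particle Langevin dynamics. arXiv:2510.12311.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 113–162.

Oliva, P. F. V. and Akyildiz, O. D. (2024). Kinetic interacting particle Langevin Monte Carlo. arXiv preprint.

Pang, B., Han, T., Nijkamp, E., Zhu, S.-C., and Wu, Y. N. (2020). Learning latent space energy-based prior model. *NeurIPS*.

Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

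Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

von Renesse, M.-K. and Sturm, K.-T. (2005). Transport inequalities, gradient estimates, entropy and Ricci curvature. *Communications on Pure and Applied Mathematics*, 58:923–940.

---

# Supplementary Material

## A Preliminary results

The facts in this appendix are routine. We verify them so that no regularity beyond A1 and A2 is assumed.

### A.1 Gradient steps and Liouville's theorem

Let $f\in\mathcal S$ be defined on $\mathbb R^d$, and let $\lambda>0$.

**(P1)** *If $0<h\le2/(\mu+L)$, then $x\mapsto x-h\nabla f(x)$ is $(1-\mu h)$-Lipschitz.*

**(P2)** *The flow $\Psi_t$ of $(\dot q,\dot u)=(u,-\nabla f(q))$ preserves the finite measure $e^{-\lambda H}\,\mathrm dq\,\mathrm du$, where $H(q,u)=f(q)+\|u\|^2/2$.*

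The flow exists for all times because its vector field is Lipschitz. For smooth $f$, (P1) holds because the symmetric matrix $I-h\nabla^2f$ has spectrum in $[1-Lh,1-\mu h]$, and $Lh-1\le1-\mu h$. Property (P2) holds because the vector field is divergence-free and conserves $H$.

For general $f$, the convolution $f_\epsilon=f*\mathcal N(0,\epsilon I)$ is smooth and lies in $\mathcal S$. As $\epsilon\to0$, we have $f_\epsilon\to f$ and $\nabla f_\epsilon\to\nabla f$ uniformly. This gives (P1), and by Grönwall's inequality it gives $\Psi^\epsilon_t\to\Psi_t$ pointwise. Since $f_\epsilon\ge f$ by Jensen's inequality, dominated convergence applies to the identity $\int(\varphi\circ\Psi_t^\epsilon)\,e^{-\lambda H_\epsilon}=\int\varphi\,e^{-\lambda H_\epsilon}$ for bounded continuous $\varphi$. This gives (P2).

### A.2 The rescaled potential lies in $\mathcal S$

The linear maps $A_{m,n}(\theta,z)=(\theta,\sqrt\eta\,z^{m,n})$ satisfy $\eta^{-1}\sum_{m,n}\|A_{m,n}w\|^2=\|w\|^2$. By the chain rule,

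$$
\langle\nabla F(v)-\nabla F(v'),w\rangle=\frac1\eta\sum_{m,n}\big\langle\nabla\phi_{y_m}(A_{m,n}v)-\nabla\phi_{y_m}(A_{m,n}v'),\,A_{m,n}w\big\rangle .
$$

For $w=v-v'$, this is at least $\mu\|v-v'\|^2$ by A1. For any $w$, it is at most $L\|v-v'\|\|w\|$ by A2 and Cauchy–Schwarz. Hence $F\in\mathcal S$.

### A.3 Fisher's identity

By A1 and A2, $e^{-\phi_y}$ has Gaussian decay and $\nabla\phi_y$ grows at most linearly. We may therefore differentiate under the integral. It follows that $G_y(\theta)=-\log p_\theta(y)$ is $C^1$, with

$$
\nabla G_y(\theta)=\mathbb E[\nabla_\theta\phi_y(\theta,X)],\qquad X\sim p_\theta(\cdot\mid y). \tag{6}
$$

## B Proofs

### B.1 The corrected Langevin step

**Lemma 1.** *Let $f\in\mathcal S$ be defined on $\mathbb R^d$, and let $\lambda,h>0$. Let $X$ have density proportional to $e^{-\lambda f}$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $X$. There is a random vector $R$, which is a function of $(X,\xi)$, such that*

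$$
X^+=X-h\nabla f(X)+\sqrt{2h/\lambda}\,\xi-R
$$

*has the same law as $X$, and $\|R\|_{L^2}\le\frac{\sqrt2}3L\sqrt{d/\lambda}\;h^{3/2}$.*

*Proof.* Solve (1) with $q_0=X$, and set $\tau=\sqrt{2h}$ and $X^+=q_\tau$. The pair $(q_0,\dot q_0)$ has density proportional to $e^{-\lambda H}$. By (P2), so does $(q_t,\dot q_t)$ for every $t$. Hence $X^+$ has the law of $X$, and

$$
\|q_t-q_0\|_{L^2}\le\int_0^t\|\dot q_s\|_{L^2}\,\mathrm ds=t\sqrt{d/\lambda}.
$$

Taylor's formula gives the stated expression for $X^+$, with

$$
R=\int_0^\tau(\tau-t)\big(\nabla f(q_t)-\nabla f(q_0)\big)\,\mathrm dt .
$$

Therefore $\|R\|_{L^2}\le L\sqrt{d/\lambda}\int_0^\tau(\tau-t)\,t\,\mathrm dt$, and the integral equals $\tau^3/6=\frac{\sqrt2}3h^{3/2}$. ∎

### B.2 Proof of Theorem 1

**Concentration.** Fix $y,\theta,\theta'$. Let $(X,X')$ be an optimal coupling of the posteriors $p_\theta(\cdot\mid y)$ and $p_{\theta'}(\cdot\mid y)$. Define the square-integrable vectors

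$$
D=X-X',\qquad B=\nabla_x\phi_y(\theta,X)-\nabla_x\phi_y(\theta',X').
$$

Apply Lemma 1 to $\phi_y(\theta,\cdot)$ and to $\phi_y(\theta',\cdot)$, with $\lambda=1$, a step size $s>0$, and a common $\xi$ independent of $(X,X')$. The two outputs couple the same posteriors, and the noise term cancels in their difference. By optimality,

$$
\|D\|_{L^2}\le\|D-sB\|_{L^2}+\mathcal O(s^{3/2}).
$$

Squaring gives $2s\,\mathbb E\langle D,B\rangle\le\mathcal O(s^{3/2})$ as $s\downarrow0$, so

$$
\mathbb E\langle D,B\rangle\le0. \tag{7}
$$

Now take expectations in A1 at the points $(\theta,X)$ and $(\theta',X')$. By (6) and (7),

$$
\begin{aligned}
\mu\|\theta-\theta'\|^2&\le\langle\nabla G_y(\theta)-\nabla G_y(\theta'),\theta-\theta'\rangle+\mathbb E\langle D,B\rangle\\
&\le\langle\nabla G_y(\theta)-\nabla G_y(\theta'),\theta-\theta'\rangle .
\end{aligned} \tag{8}
$$

Averaging (8) over $y_1,\dots,y_M$ shows that $G=-\ell_M$ is $\mu$-strongly convex. It thus has a unique minimiser $\theta_\star$, and $\langle\nabla G(\theta),\theta-\theta_\star\rangle\ge\mu\|\theta-\theta_\star\|^2$.

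The vector field $(\theta-\theta_\star)e^{-\eta G(\theta)}$ points out of every ball $K$ centred at $\theta_\star$. By the divergence theorem,

$$
0\le\int_K\operatorname{div}\big((\theta-\theta_\star)e^{-\eta G}\big)\,\mathrm d\theta\le\int_K\big(d_\theta-\eta\mu\|\theta-\theta_\star\|^2\big)e^{-\eta G}\,\mathrm d\theta .
$$

Letting the radius tend to infinity and recalling (5), we obtain

$$
\|\Theta-\theta_\star\|_{L^2}\le\sqrt{\frac{d_\theta}{\mu\eta}}=\frac{C_2}{\sqrt{MN}}\qquad\text{for }\Theta\sim\pi_\Theta. \tag{9}
$$

**Convergence.** Take an optimal coupling $(v_0,V_0)$ of $\nu_0$ and $\pi$, independent of all the noise. Using Lemma 1 with $f=F$ and $\lambda=\eta$, define recursively

$$
V_{k+1}=T(V_k)+\sqrt{2h/\eta}\,\xi_k-R_k,\qquad\|R_k\|_{L^2}\le\mu h\,C_1h^{1/2}. \tag{10}
$$

The lemma applies at each step because, by induction, $V_k$ has law $\pi$ and is a function of $(V_0,\xi_0,\dots,\xi_{k-1})$.

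Let $e_k=\|v_k-V_k\|_{L^2}$, so that $e_0=C_0$. Subtracting (10) from (4) and using (P1) gives

$$
e_{k+1}\le(1-\mu h)e_k+\mu h\,C_1h^{1/2}.
$$

Since $0<\mu h\le1$, induction yields $e_k\le(1-\mu h)^kC_0+C_1h^{1/2}$.

The parameter component $\Theta_k$ of $V_k$ has law $\pi_\Theta$, and $\|\theta_k-\Theta_k\|_{L^2}\le e_k$. The triangle inequality and (9) complete the proof. ∎

### B.3 Proof of Theorem 2

Construct $V_k$ as in (10), starting from an optimal coupling $(\tilde v_0,V_0)$ that is independent of all $\xi_k$ and $\omega_k$. Put $e_k=\|\tilde v_k-V_k\|_{L^2}$. Then

$$
\tilde v_{k+1}-V_{k+1}=\big[T(\tilde v_k)-T(V_k)+R_k+h\bar\zeta_k\big]+h(\zeta_k-\bar\zeta_k).
$$

The error $\zeta_k$ is a function of $(\tilde v_k,\omega_k)$, and $\omega_k$ is independent both of $\mathcal F_k$ and of $(\tilde v_k,V_k,\xi_k)$. Conditioning on either one simply integrates out $\omega_k$, so $\bar\zeta_k=\mathbb E[\zeta_k\mid\tilde v_k,V_k,\xi_k]$. The bracket is a function of $(\tilde v_k,V_k,\xi_k)$, and is therefore orthogonal in $L^2$ to the last term.

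Write $\rho=1-\mu h$ and $b=C_1h^{1/2}+\delta/\mu$. By (P1), (10) and A3,

$$
e_{k+1}\le\Gamma(e_k),\qquad\Gamma(e)=\sqrt{\big(\rho e+(1-\rho)b\big)^2+h^2\sigma^2}.
$$

The function $\Gamma$ is nondecreasing and $\rho$-Lipschitz on $[0,\infty)$. For $r=\sqrt{b^2+h\sigma^2/\mu}$, convexity of the square gives

$$
\Gamma(r)^2\le\rho r^2+(1-\rho)b^2+h^2\sigma^2=r^2 .
$$

Hence $\Gamma(r+t)\le r+\rho t$ for all $t\ge0$, and induction yields $e_k\le\rho^kC_0+r$. By the triangle inequality in $\mathbb R^2$,

$$
r\le\frac\delta\mu+\sqrt{C_1^2+\frac{\sigma^2}\mu}\;h^{1/2}.
$$

As in Appendix B.2, (9) gives $\|\tilde\theta_k-\theta_\star\|_{L^2}\le e_k+C_2/\sqrt{MN}$, which proves the theorem. ∎
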